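\documentclass{scrartcl}
\usepackage[margin=1.3in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\def\bbR{\mathbb{R}}
\def\Op{\mathcal{O}_p}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\tr}{tr}

\title{Deep orthogonal linear networks are shallow: a proof by choice of bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ablin proved that when the factors of a product of orthogonal matrices follow Riemannian gradient descent, so does the product.
We give a proof that does not require the gradient of a matrix product.
In suitable orthonormal bases every layer is the identity, so all $L$ layers see the same loss, and each performs one $L$-th of the shallow step.
The argument also covers the gradient flow, and gives the exact update for the Cayley and projection retractions.
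\end{abstract}

\section{Introduction}
Why should a network of $L$ orthogonal layers learn exactly like a single layer?
Ablin~\cite{ablin} showed that it does, for every differentiable loss, step size and initialization.
His proof, the only one we know of, is a computation.
It differentiates the loss with respect to each factor, rewrites the $L$ gradients using partial products of the weights, projects and exponentiates them, and cancels the partial products in the updated network.

In this note, we replace that computation by a choice of coordinates.
If an orthonormal basis is carried through the network, then \emph{every layer becomes the identity matrix}, and the theorem reads $\exp(B/L)^L=\exp(B)$.

The ingredients are familiar in other settings.
Orthogonal changes of basis in the hidden layers are a standard tool for unconstrained linear networks~\cite{saxe}, \cite[Section~3.5]{wendin}, and independence of the bases is a design principle for matrix optimizers~\cite{lau}.
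Equal layers arise in the analysis of identity initialization~\cite{bartlett}.
Turning the matrices along a path into identities is known as gauge fixing in lattice gauge theory~\cite{creutz}.
Our observation is that an orthogonal network can be regarded as identity-initialized \emph{at every iteration}, and that this proves the theorem.
No result of these works is assumed below.

\section{Background on the orthogonal gradient step}
Let $\Op$ be the group of $p\times p$ orthogonal matrices, and write $\Skew(M)=\frac12(M-M^\top)$.
For a differentiable $f:\bbR^{p\times p}\to\bbR$, Riemannian gradient descent with the exponential retraction and step size $\eta$ sends $W\in\Op$ to
\begin{equation}
\label{eq:step}
W'=\exp\left(-\eta\Skew(\nabla f(W)W^\top)\right)W\enspace.
\end{equation}
This is the algorithm studied in~\cite{ablin}.
Its continuous counterpart is the flow
\begin{equation}
\label{eq:flow}
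\dot W=-\Skew(\nabla f(W)W^\top)W\enspace.
\end{equation}

Neither formula refers to a basis.
Both make sense for a linear isometry $W$ between any two $p$-dimensional Euclidean spaces, with $\top$ the adjoint and $\nabla$ the gradient for the inner product $\tr(X^\top Y)$.
Hence \emph{they may be evaluated in any orthonormal bases of the two spaces}.

To see this in matrices, note that a change of bases $X\mapsto Q^\top XP$, with $P,Q\in\Op$, preserves the inner product, so it acts on the gradient as it acts on $W$.
Thus $\nabla f(W)W^\top$ is conjugated by $Q$, and so are its skew part and the exponential.
The right-hand sides of~\eqref{eq:step} and~\eqref{eq:flow} become $Q^\top W'P$ and $Q^\top\dot WP$, as they should.

\section{Deep orthogonal factorization in adapted bases}
Take any differentiable loss $\ell:\bbR^{p\times p}\to\bbR$, any $\eta>0$ and any weights $W_1,\dots,W_L\in\Op$.
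The network computes $\Pi=W_L\cdots W_1$, and its objective, normalized as in~\cite{ablin}, is
$$
\mathcal L(W_1,\dots,W_L)=\frac1L\,\ell(W_L\cdots W_1)\enspace.
$$
The \emph{deep step} updates all layers simultaneously: $W_i'$ is given by~\eqref{eq:step} applied to $\mathcal L$ as a function of its $i$-th argument, with the other arguments at their current values.
The \emph{shallow step} is~\eqref{eq:step} applied to $\ell$ at $\Pi$.
The theorem to be proved is that the result of the shallow step equals $\Pi'=W_L'\cdots W_1'$.

\paragraph{Choice of bases}
View $W_i$ as an isometry from $E_{i-1}$ to $E_i$, where $E_0,\dots,E_L$ are separate copies of $\bbR^p$.
Give $E_0$ its standard basis, and give each $E_i$ the image under $W_i$ of the basis of $E_{i-1}$.
These bases are orthonormal, so we may hold them fixed and evaluate both steps in them.
By construction, we now have
$$
W_1=\dots=W_L=\Pi=I\enspace.
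$$
Let $f$ be the loss $\ell$ expressed in these bases, and let $A=\Skew(\nabla f(I))$.

\paragraph{One step of descent}
Since the other layers equal $I$, every layer sees the same function $X\mapsto\frac1Lf(X)$, at the same point $I$.
By~\eqref{eq:step}, every layer moves to $\exp(-\frac\eta LA)$, so
$$
\Pi'=\exp\left(-\tfrac\eta LA\right)^L=\exp(-\eta A)\enspace.
$$
This is~\eqref{eq:step} for $f$ at $I$, that is, the shallow step.\hfill$\square$

In the original bases, we have therefore obtained Ablin's identity
\begin{equation}
\label{eq:main}
\boxed{\Pi'=\exp\left(-\eta\Skew(\nabla\ell(\Pi)\Pi^\top)\right)\Pi}
\end{equation}
The weights were arbitrary, so it holds at each iteration: \textbf{at any depth, the product of the layers follows Riemannian gradient descent on $\ell$}.

\paragraph{Continuous time}
Suppose that the layers follow the flow~\eqref{eq:flow} for $\mathcal L$.
Fix a time $t_0$, and use the constant bases built from the weights at $t_0$.
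At that time each layer equals $I$ and has velocity $-A/L$, so $\dot\Pi=\sum_i\dot W_i=-A$.
This is~\eqref{eq:flow} for $f$ at $I$.
As $t_0$ is arbitrary, in the original bases we have at all times
$$
\dot\Pi=-\Skew(\nabla\ell(\Pi)\Pi^\top)\Pi\enspace.
$$

\paragraph{Role of the initialization}
Neither $L$ nor the individual weights appear in~\eqref{eq:main}.
By induction, two networks of any depths that start from the same product, and use the same loss and step sizes, have the same product after every iteration.

\paragraph{Other retractions}
A remark in~\cite{ablin} states without proof that the choice of retraction does not affect the results.
This needs a qualification, which our argument supplies.
Replace $\exp$ in~\eqref{eq:step} by a map $\varphi$ from skew-symmetric matrices to $\Op$ that commutes with orthogonal conjugation and satisfies $\varphi(B)=I+B+O(\|B\|^2)$.
Examples are the Cayley transform $(I-B/2)^{-1}(I+B/2)$ and the projection $(I+B)(I-B^2)^{-1/2}$.
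The step is still independent of the bases, and in the adapted ones every layer moves to $\varphi(-\frac\eta LA)$.
Hence
$$
\Pi'=\varphi_L\left(-\eta\Skew(\nabla\ell(\Pi)\Pi^\top)\right)\Pi\enspace,
\qquad\text{where }\varphi_L(B)=\varphi(B/L)^L\enspace.
$$
Since $\varphi_L(B)$ is orthogonal and equals $I+B+O(\|B\|^2)$, the product again follows a shallow Riemannian gradient descent, but with the retraction given by $\varphi_L$.

For any given $L\geq2$, the two retractions agree only when $\varphi=\exp$.
Indeed, if $\varphi_L=\varphi$, then for $n=L^k$ and $k\to\infty$,
$$
\varphi(B)=\varphi(B/n)^n=\left(I+B/n+O(n^{-2})\right)^n\longrightarrow\exp(B)\enspace.
$$
The difference is visible in training.
Take $p=L=2$, $W_1=W_2=I$ and $\ell(X)=X_{12}-X_{21}$.
With the Cayley transform, the deep step rotates the plane by $4\arctan(\eta/4)$ and the shallow step by $2\arctan(\eta/2)$, and these angles differ for every $\eta>0$.

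\section*{Conclusion}
Up to a choice of orthonormal bases, a deep orthogonal linear network is always a stack of identity matrices.
Its layers therefore all take the same step, and with the exponential retraction these $L$ equal steps compose to one step of the shallow network.

\begin{thebibliography}{9}

\bibitem{ablin}
P.~Ablin.
\newblock Deep orthogonal linear networks are shallow.
\newblock {\em arXiv preprint arXiv:2011.13831}, 2020.

\bibitem{bartlett}
P.~L. Bartlett, D.~P. Helmbold, and P.~M. Long.
\newblock Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks.
\newblock In {\em International Conference on Machine Learning}, 2018.

\bibitem{creutz}
M.~Creutz.
\newblock Gauge fixing, the transfer matrix, and confinement on a lattice.
\newblock {\em Physical Review D}, 15:1128, 1977.

\bibitem{lau}
T.~T.-K. Lau and W.~Su.
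\newblock Symmetry-compatible matrix-gradient methods: Equivariant updates, spectral operators, and convergence.
\newblock {\em Optimization Online preprint}, 2026.

\bibitem{saxe}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli.
\newblock Exact solutions to the nonlinear dynamics of learning in deep linear neural networks.
\newblock {\em arXiv preprint arXiv:1312.6120}, 2013.

\bibitem{wendin}
J.~Wendin and C.~Altafini.
\newblock Gradient flow equations for deep linear neural networks: A survey from a network perspective.
\newblock {\em arXiv preprint arXiv:2511.10362}, 2025.

\end{thebibliography}
\end{document}
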